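# Certifiable Hypercontractivity Is Not Monotone in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators for heavy-tailed data often assume that a moment bound is certified by a sum of squares (SoS). The "nice" distributions of Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni carry two such certificates, one for the eighth moment and one for the fourth. For ordinary moment bounds, the first implies the second. We show that this fails for certificates, and we determine all dimension-free implications between assumptions of this kind.

- There is an isotropic vector in $\mathbb R^d$ whose eighth moment has a degree-8 certificate with constant $105+o(1)$, essentially the Gaussian value, while every degree-4 certificate for its fourth moment has constant $d^{\Omega(1)}$. Discarding 99% of the data does not help.
- From a certificate one may raise the degree of the proof, or lower the order of the moment at the same degree. Every pattern of certifiability consistent with these two rules occurs, with polynomial gaps.

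The results are unconditional. The main tool is a parallel repetition lemma which amplifies a gap between consecutive levels of the SoS hierarchy without changing either level.

## 1 Introduction

Moment assumptions in statistics are linearly ordered. If every one-dimensional marginal of $X$ has a bounded eighth moment, then by Hölder's inequality it has a bounded fourth moment. Polynomial-time estimators usually need more than the truth of such a bound. They assume *certifiable $(2,2j)$-hypercontractivity*, which says that for a constant $L$ the polynomial
$$L\cdot(\mathbb E\langle X,u\rangle^2)^j-\mathbb E\langle X,u\rangle^{2j}$$
is a sum of squares in $u$.

Cherapanamjeri et al. [CHK+20] give algorithms for covariance estimation and regression over *nice* distributions. Their introduction uses this word for certifiable $(2,8)$-hypercontractivity. Their Definition 2.2 also requires certifiable $(2,4)$-hypercontractivity, and their regression analysis works with degree-4 pseudoexpectations. The extra clause looks redundant, which leads to our question:

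> *Does a certificate for a higher moment imply a certificate for a lower one?*

**Why the Degree Matters.** Hölder's inequality has an SoS proof, so a certificate for the eighth moment gives a proof of the fourth-moment bound. But that proof has degree 8. A semidefinite program which uses it has matrices of side about $d^4$, compared with $d^2$ at degree 4. We ask whether the smaller program always suffices when the data are certifiably better behaved than it requires.

### 1.1 Results

We normalize $X$ to be *isotropic*: $\mathbb EX=0$ and $\mathbb EXX^\top=\mathrm{Id}$. Write $M_{2j}(u)=\mathbb E\langle X,u\rangle^{2j}$, and let $\gamma_j=(2j-1)!!$ be the Gaussian moment. We write $f\preceq g$ if $g-f$ is a sum of squares. For $j\le k$, let
$$S_{2j,2k}(X)=\min\{L:\ \|u\|^{2(k-j)}M_{2j}(u)\preceq L\|u\|^{2k}\}.$$
This is the best bound on the $2j$-th moment that degree-$2k$ SoS proves on the unit sphere. Certifiable $(2,2j)$-hypercontractivity means $S_{2j,2j}(X)=O(1)$.

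#### 1.1.1 Eighth versus Fourth Moments

**Theorem 1.1** (Special case of Theorem 5.1). *There is $c>0$ such that for all large $d$, some isotropic $X$ in $\mathbb R^d$ satisfies*
$$S_{8,8}(X)\le 105+d^{-c},\qquad S_{6,6}(X)\le 15+d^{-c},\qquad S_{4,4}(X)\ge d^c .$$
*Moreover, a single degree-4 pseudoexpectation has $\tilde{\mathbb E}_u\langle X,u\rangle^4\ge d^c$ with probability at least $1-d^{-c}$ over $X$.*

So the two descriptions of niceness define different classes. The formal theorems of [CHK+20] assume both certificates and are unaffected.

The last part of the theorem shows that outliers are not the cause. With high probability over an i.i.d. sample, every subset containing 1% of the points has empirical $S_{4,4}$ at least $d^c/2$.

A polynomial gap is the largest possible. If the true fourth moments are bounded, then $S_{4,4}\le\|\mathbb EX^{\otimes4}\|_F=(\mathbb E\langle X,X'\rangle^4)^{1/2}=O(d)$, where $X'$ is an independent copy. Our exponent $c$ comes from a compactness argument, and we do not determine the best one.

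#### 1.1.2 All Implications between Certificates

The first footnote of [CHK+20] allows proofs whose degree exceeds the order of the moment. This gives a triangle of assumptions "$S_{2j,2k}=O(1)$", indexed by $\mathcal T_q=\{(j,k):2\le j\le k\le q\}$. Raising the degree and applying Hölder's inequality give
$$S_{2j',2k'}\le S_{2j,2k}\qquad\text{if } j'\le j\text{ and }k'\ge k. \tag{1.1}$$
Call $G\subseteq\mathcal T_q$ *closed* if, together with $(j,k)$, it contains every such $(j',k')\in\mathcal T_q$.

**Theorem 1.2** (Main theorem, informal; see Theorem 5.1). *For every closed $G\subseteq\mathcal T_q$ there is an isotropic $X$ in $\mathbb R^d$ with $S_{2j,2k}(X)\le\gamma_j+o(1)$ on $G$ and $S_{2j,2k}(X)\ge d^{\Omega(1)}$ on $\mathcal T_q\setminus G$.*

Deleting any set of diagonal pairs from $\mathcal T_q$ leaves a closed set. Hence certifiable $(2,4)$-, $(2,6)$-, …, $(2,2q)$-hypercontractivity are logically independent. The theorem also shows that every level of the SoS hierarchy for the $2\to4$ norm can beat the previous level by a polynomial factor.

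#### 1.1.3 Polynomially Many Gaussian Moments

Subgaussian bounds on *all* moments do yield certificates at every order.

**Theorem 1.3** ([DHPT24]). *There is a universal $C$ such that if $X$ is centered and $M_{2k}(u)\le(s^2k)^k\|u\|^{2k}$ for all $k$ and $u$, then $S_{2k,2k}(X)\le(Cs^2k)^k$ for all $k$.*

We show that $d^{o(1)}$ moments cannot replace all moments here, even if the higher ones come with certificates.

**Theorem 1.4** (See Theorem 4.1). *For every $K$ and $p\ge2$ there is $c>0$ such that, for infinitely many $d$, some isotropic $X$ in $\mathbb R^d$ has $S_{4,2p}(X)\ge K$ and*
$$S_{2k,2k}(X)\le(1+d^{-c})\gamma_k\qquad\text{for every } p<k\le d^c .$$

#### 1.1.4 Spectral Certificates

An SoS certificate bounds the largest eigenvalue of some matrix representing the moment polynomial. If the operator norm is bounded, the expected implication does hold.

**Theorem 1.5** (See Theorem 6.1). *If $M_8(u)=\langle u^{\otimes4},Bu^{\otimes4}\rangle$, then $S_{4,4}(X)\le\|B\|_{\rm op}^{1/2}$.*

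For the vector of Theorem 1.1, every matrix representing $M_8$ therefore has norm at least $d^{2c}$. Yet one such matrix is positive semidefinite (PSD), and another has largest eigenvalue at most $106$.

### 1.2 Techniques

**From Product Tensors to Moments.** Let $W$ be a subspace of tensors, and project a tensor product of $r+1$ independent Gaussian vectors onto $W$. In the direction of a product tensor, the marginal is a product of Gaussians and has fourth moment $3^{r+1}$. In a direction whose flattenings have only small singular values, the marginal is nearly Gaussian. We want degree $2p$ to believe that $W$ contains a product tensor, and degree $2p+2$ to prove that all directions are of the second kind.

**A Threshold between Consecutive Degrees.** We start from the equation $x_1+\dots+x_N=0$ over $\{\pm1\}^N$, with $N$ odd, whose refutation degree is known exactly. It gives a subspace with a tiny gap between degrees $2p$ and $2p+2$. Taking tensor powers of the resulting random vector is not enough, because this also amplifies the much larger slack in Hölder's inequality.

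**Parallel Repetition inside SoS.** We first take tensor powers of the *subspace*. The difficulty is to prove that singular values decay while using no extra degree. We retain only three properties of the moment matrix: it is PSD, its range lies in a prescribed subspace, and one partial transpose is PSD. These properties survive conditioning on the other rounds. For our equations they also force, in the equality case, the full symmetry needed for the refutation.

**From Constant to Polynomial Gaps.** Once the gap exceeds the slack in Hölder's inequality, we take tensor powers of the random vector and average independent copies. The number of copies selects the first moment that stays large.

### 1.3 Related Work

**Certifiable Moments.** These assumptions were introduced in [HL18, KSS18] and used for regression in [KKM18]. Certificates are known for distributions satisfying a Poincaré inequality [KSS18], subgaussian distributions [DHPT24], and log-concave distributions [Sto26]. Those results cover all orders at once. We know of no earlier example that is certifiable at one order but not at a lower one.

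**Hypercontractive Norms.** Barak et al. [BBH+12] related the $2\to4$ norm to separable states, using the product test of [HM13]. Our projected Gaussian tensors come from that reduction. Harrow, Natarajan and Wu [HNW19] prove SoS integrality gaps for these problems, and Hopkins and Li [HL19] give conditional hardness results for moment certification. Such results compare a relaxation with the true value. We also need an SoS *upper* bound on a higher moment at the very next degree. Our starting pseudoexpectation is due to Grigoriev [Gri01] and Laurent [Lau03].

**Repetition and Entanglement.** The idea of conditioning a state on measurements that preserve its cone appears in [Pia09, BS10, HM13]. Lancien and Winter [LW17] prove repetition theorems for separable states with dimension-dependent rates. The induction in Lemma 3.2 borrows this idea. The additional ingredient is Lemma 3.3, which makes it work at the exact SoS degree.

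## 2 Preliminaries

### 2.1 SoS Basics

Variables range over Euclidean spaces, and unmarked norms of matrices and tensors are Frobenius norms. For symmetric matrices, $A\le B$ means that $B-A$ is PSD.

Sums of squares of a fixed degree form a closed convex cone. Thus $\preceq$ is preserved by expectations and by linear substitutions. Inequalities between sums of squares may be multiplied. Lagrange's identity gives $\|AB\|^2\preceq\|A\|^2\|B\|^2$ for matrices of polynomials.

A *degree-$2k$ pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on forms of degree $2k$ which is nonnegative on squares and has $\tilde{\mathbb E}\|u\|^{2k}=1$. To apply it to a form of smaller even degree, we first multiply by a power of $\|u\|^2$. We use three standard facts.

- A form $f$ of degree $2k$ satisfies $f\preceq L\|u\|^{2k}$ if and only if $\tilde{\mathbb E}f\le L$ for all $\tilde{\mathbb E}$.
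- Cauchy–Schwarz holds under $\tilde{\mathbb E}$ for vectors of degree-$k$ forms.
- A product of such functionals in disjoint variables is nonnegative on squares, since its moment matrix is a Kronecker product.

**Fact 2.1** ([Gri01, Lau03]). *For odd $N\ge3$ there is a linear functional $\tilde{\mathbb E}_0$ on polynomials of degree at most $N-1$ in $x_1,\dots,x_N$ with $\tilde{\mathbb E}_01=1$. Within this degree it is nonnegative on squares and vanishes on all multiples of $\sum_ix_i$ and of each $x_i^2-1$.*

### 2.2 Power Sums

**Fact 2.2.** *Let $\eta>0$. If $b_{l+1}-2\eta b_l+\eta^2b_{l-1}\ge0$ for $1<l<k$ and $b_k\le\eta^{k-1}b_1$, then $b_l\le\eta^{l-1}b_1$ for $1\le l\le k$.*

*Proof.* The sequence $b_l/\eta^{l-1}$ is convex, so its maximum is at an endpoint. ∎

**Fact 2.3.** *Let $F_l(u)=\int\langle z,u\rangle^{2l}\,d\mu(z)$ for a finite measure $\mu$ whose relevant moments are finite.*

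1. *If $\tilde{\mathbb E}$ has degree at least $2k$ and $\tilde{\mathbb E}F_k\le\eta^{k-1}\tilde{\mathbb E}F_1$, then $\tilde{\mathbb E}F_l\le\eta^{l-1}\tilde{\mathbb E}F_1$ for $1\le l\le k$.*
2. *$F_aF_b\preceq F_1F_{a+b-1}$ for $a,b\ge1$.*

*Proof.* Put $y=\langle z,u\rangle^2$ and $y'=\langle z',u\rangle^2$. For (1), integrate the square $y^{l-1}(y-\eta\|u\|^2)^2$ and apply Fact 2.2. For (2), the difference of the two sides is
$$\tfrac12\iint yy'\,(y^{a-1}-y'^{\,a-1})(y^{b-1}-y'^{\,b-1})\,d\mu\,d\mu .$$
The integrand is $(y-y')^2$ times a polynomial in $y,y'$ with nonnegative coefficients. ∎

Part (1), applied to the law of $X$, is the Hölder inequality used in (1.1).

### 2.3 Gaussian Quadratic Forms

For a matrix of variables $w$, let $\tau_l=\operatorname{Tr}\big((ww^\top)^l\big)$. Then $\tau_l=\|P_l\|^2$, where $P_l=ww^\top w\cdots$ has $l$ factors. Hence
$$0\preceq\tau_l\preceq\tau_2^{\lfloor l/2\rfloor}\tau_1^{\,l\bmod2}\preceq\tau_1^l. \tag{2.1}$$
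For a permutation $\nu$ of $[k]$, let $e(\nu)$ be $k$ minus its number of cycles. For a standard Gaussian vector $g$, Wick's formula and the standard enumeration of permutations by cycles give
$$\mathbb E\|w^\top g\|^{2k}=\sum_\nu2^{e(\nu)}\prod_{\text{cycles }C}\tau_{|C|},\qquad\sum_\nu x^{e(\nu)}=\prod_{i=0}^{k-1}(1+ix). \tag{2.2}$$
In particular,
$$\mathbb E\|w^\top g\|^{2k}\preceq\gamma_k\|w\|^{2k}. \tag{2.3}$$

## 3 A Subspace with a Sharp SoS Threshold

In this section we build a subspace on which degrees $2p$ and $2p+2$ disagree almost completely.

**Setup.** Fix $p\ge2$ and $r\ge1$, and put
$$m=p+1,\qquad t=mr,\qquad N=2pt+1 .$$
For $s\ge2$, let $V_s\subseteq(\mathbb R^N)^{\otimes s}$ be the space of symmetric tensors $v$ with
$$\sum_iv_{i,i_2,\dots,i_s}=0,\qquad v_{i,i,i_3,\dots,i_s}=v_{j,j,i_3,\dots,i_s}\qquad\text{for all indices.} \tag{3.1}$$
We call the $s$ tensor factors *legs*. Given a number of *rounds* $n$, let
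$$H=(\mathbb R^N)^{\otimes n},\qquad W_s=V_s^{\otimes n}\subseteq H^{\otimes s}.$$
We view $w\in W_s$ as a matrix whose rows are indexed by the first factor $H$. This defines $\tau_l(w)$. For $s\ge3$ we have $V_s\subseteq\mathbb R^N\otimes V_{s-1}$, so $w^\top g\in W_{s-1}$ for every $g\in H$.

The first lemma says that degree $2p$ sees a product tensor in $W_t$.

**Lemma 3.1.** *There is a degree-$2p$ pseudoexpectation on $W_t$ with the following property. If $F$ is a degree-$2p$ form on $H^{\otimes t}$ and $F(v^{\otimes t})=\kappa\|v\|^{2pt}$ for all $v\in H$, then $\tilde{\mathbb E}\,F|_{W_t}=\kappa$.*

The second says that degree $2p+2$ proves all singular values to be exponentially small.

**Lemma 3.2** (Parallel repetition). *There is $\theta\in(0,1)$, depending only on $p$ and $r$, such that for all $n$ and all $pr<s\le t$,*
$$\tau_m\preceq\theta^n\tau_1^m\qquad\text{as forms on }W_s .$$

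### 3.1 Proof of Lemma 3.1

Let $P$ be the orthogonal projector onto $V_t$. The space $V_t^\perp$ is spanned by the tensors orthogonal to all symmetric tensors, together with those of the form $\mathbf 1\otimes y$ and $(e_i\otimes e_i-e_j\otimes e_j)\otimes y$. Therefore every coordinate of $x^{\otimes t}-Px^{\otimes t}$ lies in the homogeneous ideal generated by $\sum_ix_i$ and the $x_i^2-x_j^2$.

Take $n$ groups of variables and put $v=N^{-n/2}x^{(1)}\otimes\cdots\otimes x^{(n)}$. For a degree-$2p$ form $f$ on $W_t$, define
$$\tilde{\mathbb E}f=\tilde{\mathbb E}_0^{\otimes n}f(P^{\otimes n}v^{\otimes t}).$$
The argument has degree $2pt=N-1$ in each group. By Fact 2.1, $\tilde{\mathbb E}$ is well defined and nonnegative on squares.

The difference $F(P^{\otimes n}v^{\otimes t})-F(v^{\otimes t})$ is a sum of multiples of the generators above, each of degree $N-1$ in every group. Hence
$$\tilde{\mathbb E}\,F|_{W_t}=\kappa\,\tilde{\mathbb E}_0^{\otimes n}\|v\|^{2pt}=\kappa .$$
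Taking $F(u)=\|u\|^{2p}$ verifies the normalization. ∎

### 3.2 Proof of Lemma 3.2

There are finitely many values of $s$, so we may fix one. Note that $s\ge2$ and
$$2ms\ge2m(pr+1)=2pt+2m\ge N+1 .$$
Let $\mathcal L=(\mathbb R^N)^{\otimes ms}$, with legs indexed by $\mathbb Z_m\times[s]$. Its subspace $\mathcal V=V_s^{\otimes m}$ has one factor on each block $B_i=\{i\}\times[s]$. Let $\pi$ be the orthogonal map which moves leg $(i,1)$ to position $(i+1,1)$ for every $i$ and fixes the other legs. Let $Q$ be the orthogonal projector onto $\pi\mathcal V$.

For a matrix $\sigma$ on $\mathcal L^{\otimes n}$, the *partial transpose* $\sigma^\Gamma$ exchanges the row and column indices of the legs of $B_1$, in all rounds. It preserves symmetry of matrices and satisfies $\operatorname{Tr}(A^\Gamma B^\Gamma)=\operatorname{Tr}(AB)$. Define the closed cone
$$\mathcal K_n=\{\sigma:\ \sigma\ge0,\ \ \sigma^\Gamma\ge0,\ \ \operatorname{range}\sigma\subseteq\mathcal V^{\otimes n}\}.$$
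We need the following statement about one round, which is proved in Section 3.3.

**Lemma 3.3.** *Every nonzero $\sigma\in\mathcal K_1$ has $\operatorname{Tr}(Q\sigma)<\operatorname{Tr}\sigma$.*

Choose $\lambda\in(0,1)$ so small that $\hat Q=(1-\lambda)\mathrm{Id}+\lambda Q$ satisfies $\hat Q^\Gamma\ge0$. We also have $\hat Q\ge Q\ge0$. The trace-one elements of $\mathcal K_1$ form a compact set, so Lemma 3.3 gives $\theta\in(0,1)$ with
$$\operatorname{Tr}(\hat Q\sigma)\le\theta^2\operatorname{Tr}\sigma\qquad\text{for }\sigma\in\mathcal K_1 .$$
We claim that
$$\operatorname{Tr}(\hat Q^{\otimes n}\sigma)\le\theta^{2n}\operatorname{Tr}\sigma\qquad\text{for }\sigma\in\mathcal K_n. \tag{3.2}$$

Given $\sigma\in\mathcal K_n$, define a symmetric matrix $\sigma'$ on the first round by
$$\operatorname{Tr}(A\sigma')=\operatorname{Tr}\big((A\otimes\hat Q^{\otimes(n-1)})\sigma\big)\qquad\text{for all }A .$$
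Then $\sigma'\ge0$ and its range lies in $\mathcal V$. For every $A\ge0$ we also have
$$\operatorname{Tr}(A\sigma'^{\,\Gamma})=\operatorname{Tr}\big((A\otimes(\hat Q^\Gamma)^{\otimes(n-1)})\sigma^\Gamma\big)\ge0 .$$
Thus $\sigma'\in\mathcal K_1$. The partial trace $\sigma''$ of $\sigma$ over the first round lies in $\mathcal K_{n-1}$, and
$$\operatorname{Tr}(\hat Q^{\otimes n}\sigma)=\operatorname{Tr}(\hat Q\sigma')\le\theta^2\operatorname{Tr}\sigma'=\theta^2\operatorname{Tr}(\hat Q^{\otimes(n-1)}\sigma'').$$
Induction proves (3.2).

Now let $\tilde{\mathbb E}$ be any degree-$2m$ pseudoexpectation on $W_s$. Grouping tensor factors by round, we regard $w^{\otimes m}$ as an element of $\mathcal V^{\otimes n}$. The matrix $\sigma=\tilde{\mathbb E}\,w^{\otimes m}(w^{\otimes m})^\top$ is PSD, has trace one, and equals $\sigma^\Gamma$. So it lies in $\mathcal K_n$.

Cyclically shifting the row indices of the $m$ copies of $w$ computes $\tau_m$. Since $\pi^{\otimes n}w^{\otimes m}$ lies in the range of $Q^{\otimes n}$, we get
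$$\tau_m(w)=\langle w^{\otimes m},\pi^{\otimes n}w^{\otimes m}\rangle=\langle Q^{\otimes n}w^{\otimes m},\pi^{\otimes n}w^{\otimes m}\rangle .$$
By Cauchy–Schwarz and (3.2),
$$\tilde{\mathbb E}\tau_m\le\operatorname{Tr}(Q^{\otimes n}\sigma)^{1/2}\le\operatorname{Tr}(\hat Q^{\otimes n}\sigma)^{1/2}\le\theta^n .$$
The lemma follows by duality. ∎

### 3.3 Proof of Lemma 3.3

Suppose that $\sigma\in\mathcal K_1$ has $\operatorname{Tr}(Q\sigma)=\operatorname{Tr}\sigma$. We show that $\sigma=0$.

**Symmetry of the rows.** The range of $\sigma$ lies in $\mathcal V\cap\pi\mathcal V$. A tensor in this intersection is symmetric on each block $B_i$ and on each shifted block $\{(i+1,1)\}\cup\{(i,l):l\ge2\}$. The shifted block meets both $B_i$ and $B_{i+1}$, so these symmetries generate all permutations of the legs. Hence the range of $\sigma$ lies in $V_{ms}$. In particular, $\sigma$ is invariant under permutations of its row indices, and likewise of its column indices.

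**Exchanging a row index with a column index.** Fix legs $\alpha\in B_1$ and $\beta\notin B_1$. Let $\omega$ be the partial trace of $\sigma$ over all other legs. By the previous step, $\omega_{ij,kl}=\omega_{ji,kl}$, and all entries $\omega_{ii,jj}$ have a common value $\kappa$.

The matrix $\omega^\Gamma_{ij,kl}=\omega_{kj,il}$ is a partial trace of $\sigma^\Gamma$, so it is PSD. Therefore
$$\omega_{ij,ij}=\omega_{ji,ij}=\omega^\Gamma_{ii,jj}\le\big(\omega^\Gamma_{ii,ii}\,\omega^\Gamma_{jj,jj}\big)^{1/2}=\kappa .$$
Let $J$ swap the legs $\alpha$ and $\beta$. Then
$$\operatorname{Tr}(J\sigma^\Gamma)=\sum_{i,j}\omega^\Gamma_{ji,ij}=\sum_{i,j}\omega_{ii,jj}=N^2\kappa\ge\sum_{i,j}\omega_{ij,ij}=\operatorname{Tr}\sigma^\Gamma .$$
Both $\mathrm{Id}-J$ and $\sigma^\Gamma$ are PSD, so $J\sigma^\Gamma=\sigma^\Gamma$. This says that $\sigma$ is unchanged when its column index at $\alpha$ is exchanged with its row index at $\beta$. Thus $\sigma$ is a fully symmetric tensor of order $D=2ms$. It satisfies (3.1), so $\sigma\in V_D$.

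**The space $V_D$ is zero.** By symmetry and the second equation of (3.1), an entry of $\sigma$ depends only on the set $T\subseteq[N]$ of indices occurring an odd number of times. Since $D$ is even and $D\ge N+1$, every set of even size occurs. Call the corresponding entry $f(T)$, and put $f(T)=0$ when $|T|$ is odd.

Every set $T$ of odd size arises in the same way from a tuple of length $D-1$. For such $T$, the first equation of (3.1) gives $\sum_if(T\triangle\{i\})=0$. For even $|T|$ this identity is trivial. So $f$ is in the kernel of the adjacency matrix of the $N$-dimensional cube. Its eigenvalues $N-2l$ are odd, hence $f=0$. ∎

## 4 Gaussian Chaos on the Subspace

In this section we turn the subspace into a random vector.

**Theorem 4.1.** *Fix $p\ge2$ and $r\ge1$. There are $\zeta\in(0,1)$ and an integer $d_0\ge2$ such that, for every $n$, some symmetric isotropic vector $Y$ in dimension $d_0^n$ has all moments finite and satisfies*

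1. *$S_{2j,2k}(Y)=\gamma_j^{r+1}$ for $j\le k\le p$;*
2. *$S_{2k,2k}(Y)\le\gamma_k\exp(rk^2\zeta^n)$ for all $k>p$.*

Theorem 1.4 follows by choosing $r$ with $3^{r+1}\ge K$, defining $c$ by $\zeta=d_0^{-4c}$, and taking $n$ large.

The proof rests on an improvement of (2.3) on the spaces $W_s$.

**Lemma 4.2.** *Let $\zeta=\theta^{1/(2mp)}$. For $pr<s\le t$ and $k>p$, as forms on $W_s$,*
$$\mathbb E\|w^\top g\|^{2k}\preceq\exp(k^2\zeta^n)\,\|w\|^{2k}.$$

*Proof of Theorem 4.1.* Let $g_1,\dots,g_r\in H$ and $h\in H^{\otimes(t-r)}$ be independent standard Gaussians. Let $Y$ be the orthogonal projection of $g_1\otimes\cdots\otimes g_r\otimes h$ onto $W_t$. It is symmetric and isotropic on $W_t$, and all its moments are finite.

Put $d_0=\dim V_t$. The symmetrization of $(e_1-e_2)\otimes\cdots\otimes(e_{2t-1}-e_{2t})$ lies in $V_t$, as do its images under permutations of $[N]$. Since $N>2t$, we have $d_0\ge2$.

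For $u\in W_t$, put $u_0=u$ and $u_i=u_{i-1}^\top g_i\in W_{t-i}$. Each $u_i$ is linear in $u$, and integrating over $h$ gives
$$M_{2k}(u)=\gamma_k\,\mathbb E\|u_r\|^{2k}.$$
Now integrate over $g_r,\dots,g_1$ in turn. The tensors $u_{r-1},\dots,u_0$ have between $pr+1$ and $t$ legs. For $k>p$, Lemma 4.2 therefore applies at each step and proves (2). Using (2.3) at each step gives $S_{2j,2j}(Y)\le\gamma_j^{r+1}$ for every $j$, which proves the upper bound in (1).

For the lower bound, apply Lemma 3.1 to
$$F(u)=\|u\|^{2(p-j)}\,\mathbb E\langle g_1\otimes\cdots\otimes g_r\otimes h,u\rangle^{2j}.$$
By independence, $F(v^{\otimes t})=\gamma_j^{r+1}\|v\|^{2pt}$. Hence $S_{2j,2k}(Y)\ge S_{2j,2p}(Y)\ge\gamma_j^{r+1}$. ∎

*Proof of Lemma 4.2.* Put $\delta=\theta^{n/p}$, so that Lemma 3.2 reads $\tau_m\preceq\delta^{m-1}\tau_1^m$. For $1<l<m$,
$$\tau_{l+1}-2\delta\tau_1\tau_l+\delta^2\tau_1^2\tau_{l-1}=\|(ww^\top-\delta\tau_1\mathrm{Id})P_{l-1}\|^2 .$$
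So Fact 2.2 applies to $b_l=\tilde{\mathbb E}\tau_l$ for every degree-$2m$ pseudoexpectation, and gives $b_2\le\delta$. By duality,
$$\tau_2\tau_1^{m-2}\preceq\delta\,\tau_1^m .$$

Fix $k\ge m$ and a permutation $\nu$ of $[k]$. Let
$$a=\min\Big(\sum_{\text{cycles }C}\lfloor|C|/2\rfloor,\ \lfloor k/m\rfloor\Big).$$
The first term is at least $e(\nu)/2$ and the second is at least $k/(2m)$, so $a\ge e(\nu)/(2m)$. By (2.1),
$$\prod_C\tau_{|C|}\preceq\tau_2^a\tau_1^{k-2a}=(\tau_2\tau_1^{m-2})^a\,\tau_1^{k-ma}\preceq\delta^a\tau_1^k\preceq\zeta^{n\,e(\nu)}\tau_1^k .$$
Substituting into (2.2) gives the constant $\prod_{i<k}(1+2i\zeta^n)\le\exp(k^2\zeta^n)$. ∎

## 5 Polynomial Gaps for Every Pattern

In this section we prove the main theorem.

**Theorem 5.1.** *Let $G\subseteq\mathcal T_q$ be closed. There is $c>0$ such that for all large $d$, some symmetric isotropic $X$ in $\mathbb R^d$ has the following properties.*

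1. *If $(j,k)\in G$, then $S_{2j,2k}(X)\le\gamma_j+d^{-c}$.*
2. *If $(j,k)\in\mathcal T_q\setminus G$, then some degree-$2k$ pseudoexpectation satisfies $\tilde{\mathbb E}_u\langle X,u\rangle^{2j}\ge2d^c$ with probability at least $1-d^{-c}$ over $X$. In particular, $S_{2j,2k}(X)\ge d^c$.*

Theorem 1.1 is the case $G=\mathcal T_4\setminus\{(2,2)\}$.

We use SoS versions of two classical facts: tensorization of hypercontractivity (compare [BBH+12]) and Rosenthal's inequality [Ros70]. Their proofs are in Section 5.2.

**Lemma 5.2.** *For independent $Y$ and $Y'$, we have $S_{2j,2k}(Y\otimes Y')\ge S_{2j,2k}(Y)\,S_{2j,2k}(Y')$, with equality when $j=k$.*

**Lemma 5.3.** *Let $X=\sum_iZ_i$ be isotropic, where the finitely many $Z_i$ are independent and symmetric. Put $F_l(u)=\sum_i\mathbb E\langle Z_i,u\rangle^{2l}$. Then $F_j\preceq M_{2j}$. If $\eta\le1$ and a pseudoexpectation of degree at least $2j$ has $\tilde{\mathbb E}F_l\le\eta^{l-1}$ for all $l\le j$, then*
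$$\tilde{\mathbb E}M_{2j}\le\gamma_j+(2j)^{2j}\eta .$$

### 5.1 Proof of Theorem 5.1

If $G=\mathcal T_q$, take a standard Gaussian. Otherwise, let $b$ be a large integer. Implicit constants below depend only on $q$.

**One component for each excluded pair.** Let $\ell_1=1$, and let $\ell_j=\gamma_j^{1/(j-1)}$ for $j\ge2$. This is the geometric mean of $3,5,\dots,2j-1$, so the sequence is strictly increasing and $\ell_j<2j$. Fix $r$ with $3^{r+1}>4q$.

For each $(a,p)\in\mathcal T_q\setminus G$, take $Y$ from Theorem 4.1, with $n$ a constant so large that $\exp(rq^2\zeta^n)\le2$. Put
$$\Lambda_0=\max(\ell_{a-1}^{r+1},4q),\qquad\Lambda_1=\ell_a^{r+1}>\Lambda_0 .$$
Then $S_{2a,2p}(Y)=\Lambda_1^{a-1}$, while $S_{2l,2l}(Y)\le\Lambda_0^{l-1}$ whenever $l<a$ or $p<l\le q$.

Let $Z$ be the tensor product of $b$ independent copies of $Y$. With $Z_1,Z_2,\dots$ independent copies of $Z$, define
$$R=\lceil(\Lambda_0\Lambda_1)^{b/2}\rceil,\qquad\Delta=(\Lambda_1/\Lambda_0)^{b/2},\qquad U=R^{-1/2}\sum_{i\le R}Z_i .$$
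The vector $U$ is symmetric and isotropic. The power sums of its summands are $F_l^U(u)=R^{1-l}\,\mathbb E\langle Z,u\rangle^{2l}$. By Lemma 5.2,
$$F_l^U\preceq\Delta^{1-l}\|u\|^{2l}\qquad\text{if }l<a\text{ or }p<l\le q. \tag{5.1}$$
By Lemmas 5.2 and 5.3, for large $b$,
$$S_{2a,2p}(U)\ge(\Lambda_1^b/R)^{a-1}\ge\Delta/2. \tag{5.2}$$

**Assembling the components.** Let $L=\lceil\mathbb E\|U\|^{4a}\rceil$. Minkowski's inequality gives $\mathbb E\|U\|^{4a}\le R^{2a}(\mathbb E\|Y\|^{4a})^b$, so $L=e^{O(b)}$.

For every excluded pair, take $L$ copies of the corresponding $U$. Make all these components independent and place them on disjoint sets of coordinates. They occupy $e^{O(b)}$ coordinates in total, so we can choose $b=\Theta(\log d)$ such that they fit in $\mathbb R^d$. Fill the remaining coordinates with an independent standard Gaussian, and call the result $X$.

Let $\eta$ be the largest value of $1/\Delta$ over the excluded pairs. Then $\eta=d^{-\Omega(1)}$. Write the Gaussian component as a normalized sum of $\lceil2q/\eta\rceil$ independent standard Gaussians. Its power sums then satisfy $F_l\preceq\eta^{l-1}\|u\|^{2l}$ for all $l\le q$.

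**Proof of (1).** Let $(j,k)\in G$ and let $\tilde{\mathbb E}$ have degree $2k$. Because $G$ is closed, every excluded pair $(a,p)$ has $j<a$ or $k>p$.

Consider any component $\beta$, with variables $u_\beta$ and power sums $F_l^\beta$. By (5.1) or its Gaussian counterpart, there is $l\in\{j,k\}$ with
$$F_l^\beta\preceq\eta^{l-1}\|u_\beta\|^{2l}\preceq\eta^{l-1}\|u\|^{2l-2}F_1^\beta .$$
Fact 2.3(1) gives $\tilde{\mathbb E}F_i^\beta\le\eta^{i-1}\tilde{\mathbb E}\|u_\beta\|^2$ for all $i\le j$. Summing over $\beta$ verifies the hypothesis of Lemma 5.3. Hence $S_{2j,2k}(X)\le\gamma_j+O(\eta)$.

**Proof of (2).** Fix an excluded pair $(a,p)$. Let $\tilde{\mathbb E}_*$ be a degree-$2p$ pseudoexpectation witnessing (5.2), and put $\phi(x)=\tilde{\mathbb E}_*\langle x,u\rangle^{2a}$. Then $0\le\phi(x)\le\|x\|^{2a}$ and $\mathbb E\phi(U)\ge\Delta/2$.

Define $\tilde{\mathbb E}$ on $\mathbb R^d$ by restricting a form to the coordinates of one of the $L$ copies of $U$, applying $\tilde{\mathbb E}_*$, and averaging over the copies. Then
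$$\tilde{\mathbb E}_u\langle X,u\rangle^{2a}=\frac1L\sum_{i\le L}\phi(U_i).$$
This has mean at least $\Delta/2$ and variance at most $1$. By Chebyshev's inequality, it is at least $1/(4\eta)$ with probability at least $1-16\eta^2$.

Both parts follow on taking $c$ small enough. ∎

### 5.2 Remaining Proofs

*Proof of Lemma 5.2.* For the lower bound, substitute $u\otimes u'$ for the variable and use the product of two optimal pseudoexpectations.

For the upper bound, let $L=S_{2k,2k}(Y)$ and $L'=S_{2k,2k}(Y')$. For a matrix of variables $w$ and a standard Gaussian $g$,
$$\mathbb E(Y^\top wY')^{2k}\preceq L'\,\mathbb E\|w^\top Y\|^{2k}=\frac{L'}{\gamma_k}\mathbb E\langle Y,wg\rangle^{2k}\preceq\frac{LL'}{\gamma_k}\mathbb E\|wg\|^{2k}\preceq LL'\|w\|^{2k}.$$
The last step is (2.3). ∎

*Proof of Lemma 5.3.* Expand $M_{2j}$, and group the terms by the partition of $[2j]$ recording which summands coincide. By symmetry, only partitions into even blocks survive, and every surviving term is a sum of squares. The one-block partition contributes $F_j$, which proves the first claim.

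Allowing different blocks to use the same summand only adds sums of squares. Together with Fact 2.3(2), this gives
$$M_{2j}\preceq\sum_{\mathcal P}\prod_{B\in\mathcal P}F_{|B|/2}\preceq\sum_{\mathcal P}F_1^{|\mathcal P|-1}F_{j-|\mathcal P|+1},$$
where $\mathcal P$ ranges over partitions into even blocks and $F_1=\|u\|^2$. Under $\tilde{\mathbb E}$, each of the $\gamma_j$ pairings contributes $1$. Each other partition contributes at most $\eta^{j-|\mathcal P|}\le\eta$, and there are at most $(2j)^{2j}$ of them. ∎

## 6 Spectral Certificates Pass to Lower Moments

Theorem 1.5 is the case $j=l=2$ of the following statement.

**Theorem 6.1.** *If $M_{2jl}(u)=\langle u^{\otimes jl},Bu^{\otimes jl}\rangle$ for positive integers $j$ and $l$, then $S_{2j,2j}(X)^l\le\|B\|_{\rm op}$.*

**Lemma 6.2.** *For every degree-$2j$ pseudoexpectation, every flattening of $T=\tilde{\mathbb E}\,u^{\otimes2j}$ into a matrix has nuclear norm at most $1$.*

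*Proof of Theorem 6.1.* We have $\langle T,x^{\otimes2j}\rangle\ge0$ for all $x$. The full symmetrization $\operatorname{Sym}B$ equals $\mathbb EX^{\otimes2jl}$, because both represent the same form. By Jensen's inequality,
$$(\tilde{\mathbb E}M_{2j})^l\le\mathbb E\langle T,X^{\otimes2j}\rangle^l=\langle T^{\otimes l},\operatorname{Sym}B\rangle=\langle\operatorname{Sym}(T^{\otimes l}),B\rangle .$$
Each leg permutation of $T^{\otimes l}$, viewed as a square matrix, is a Kronecker product of flattenings of $T$, up to reordering rows and columns. By Lemma 6.2, their average $\operatorname{Sym}(T^{\otimes l})$ has nuclear norm at most $1$. The right side is therefore at most $\|B\|_{\rm op}$. ∎

*Proof of Lemma 6.2.* Let $a+b=2j$ with $a\ge j$, and let $K$ be a $d^a\times d^b$ matrix with $\|K\|_{\rm op}\le1$. Reshape $Ku^{\otimes b}$ into a $d^j\times d^{a-j}$ matrix $A(u)$. The vector $A(u)u^{\otimes(a-j)}$ has degree $j$, and
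$$\|A(u)u^{\otimes(a-j)}\|^2\preceq\|Ku^{\otimes b}\|^2\|u\|^{2(a-j)}\preceq\|u\|^{2j}.$$
Cauchy–Schwarz gives $\langle T,K\rangle=\tilde{\mathbb E}\langle u^{\otimes j},A(u)u^{\otimes(a-j)}\rangle\le1$. ∎
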